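# The price of unknown pulse width in latent fused lasso models, with application to a multicomponent extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent fused lasso and its bivariate nonconvex enhancement estimate short pulses using a single window length. We ask how well they can denoise a pulse whose width is only known to be at most $W$. For $N$ samples in unit Gaussian noise and $W\le N^{1/2-\eta}$, we determine the order of the worst-case risk under the best window length, weights and GME matrices. For the latent fused lasso, enhanced or not, it is $W\log N$, as for soft thresholding. For the bivariate model it is $\sqrt W\log N$, as for the ordinary fused lasso. A geometric sequence of window lengths with square-root weights still costs at least $\sqrt W\log N$, because of a bias on a Cantor-type set. In contrast, a sum of $r$ ordinary fused lasso components has optimal risk of order exactly $W^{1/(2r)}\log N$.

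## 1. Introduction

This paper studies the accuracy of the following denoising model (see Section 2.2):

$$
\underset{\beta\in\mathcal I,\ Hd=0}{\text{minimize}}\ \ \frac12\|y-\beta\mathbf 1-D^-\mathfrak s(d)\|^2+\mu_1(\|\cdot\|_1)_{B^{\langle1\rangle}}\big(D^-\mathfrak s(d)\big)+\mu_2(\|\cdot\|_1)_{B^{\langle2\rangle}}(d).\tag{1.1}
$$

Here $\beta$ is a baseline, and $d$ collects overlapping windows of length $L$ whose sum is the first difference of the signal. The constraint $Hd=0$ makes each window sum to zero, which favors short pulses. The function $(\|\cdot\|_1)_B$ is the generalized Moreau enhancement (GME) of the $\ell_1$ norm [4, 5]. Yata and Yamada [1] proposed (1.1) as a common nonconvex enhancement of the latent fused lasso of Feng and Selesnick [2] and the fused lasso [3]. A separable nonconvex fused lasso appeared earlier in [6].

In the experiments of [1], $L$ is matched to the widest pulse of the target. The same $L$ must then serve every smaller width. How much accuracy does this cost, and can another $L$ or a good pair of GME matrices recover it?

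The closest risk bounds concern total variation denoising. It is nearly minimax when the constant pieces have comparable lengths [7, 8]. Without that condition, Fan and Guan [9] proved a worst-case lower bound of order $\sqrt N/\log^5N$. Rinaldo [10] studied the fused lasso with both penalties, and [11] bounds the error of a group GME estimator under a restricted eigenvalue condition. We know of no risk bound for the latent fused lasso or for (1.1).

We prove matching upper and lower bounds for one pulse of unknown height, position and width at most $W$. The minimax risk of this problem has order $\log N$.

| Model, optimally tuned | Order of worst-case risk | Result |
|---|---|---|
| Latent fused lasso, enhanced or not | $W\log N$ | Theorem 3.1(a) |
| Bivariate model (1.1), enhanced or not | $\sqrt W\log N$ | Theorem 3.1(b) |
| Sum of $r$ fused lasso components | $W^{1/(2r)}\log N$ | Theorem 4.2 |

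The latent fused lasso charges a pulse a staircase function of its width, and the steps force a comb-shaped bias. Proposition 4.1 shows that the obvious extension to several window lengths has a similar defect. Theorem 4.1 shows that the defect disappears when the cost is concave in the width.

## 2. Preliminaries

### 2.1 Notation

An interval is a set of consecutive indices. For an interval $I$, we write $\mathbf 1_I$ for its indicator, $p_I$ for the restriction of a vector $p$, and $p(I):=\sum_{i\in I}p_i$. Let $N\ge3$ and $\Omega:=\{2,\dots,N-1\}$. We observe $y=x^\star+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_N)$. The worst-case risk of an estimator $\hat x$ is

$$
\rho:=\sup_{x^\star\in\mathcal P_W}\mathbb E\|\hat x-x^\star\|^2,\qquad \mathcal P_W:=\{a\mathbf 1_I : a\in\mathbb R,\ I\subset\Omega\text{ an interval},\ |I|\le W\}.
$$

Tuning parameters may depend on $(N,W)$, but not on $x^\star$ or $y$.

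Fix $\eta\in(0,1/2)$ and put $\tau:=\sqrt{\eta\log N}$. Unless stated otherwise, $W$ is an integer with $1\le W\le N^{1/2-\eta}$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $\eta$. For $g\sim\mathcal N(0,1)$ and $t\ge0$ we use the elementary bounds

$$
e^{-t^2}\lesssim\mathbb E(|g|-t)_+^2\le e^{-t^2/2}.\tag{2.1}
$$

### 2.2 The enhanced latent fused lasso and overall convexity

**Problem 2.1** (Denoising case of [1, Problem 4.2] with $Hd=0$). Let $2\le L\le N-1$ and $\mu_1,\mu_2\ge0$, and let $\mathcal I\subset\mathbb R$ be nonempty, closed and convex. For $d=(d_1,\dots,d_{N-L})$ with $d_j\in\mathbb R^L$, form $\mathfrak s(d)\in\mathbb R^{N-1}$ by placing $d_j$ at positions $j,\dots,j+L-1$ and adding. Put $(D^-u)_i:=\sum_{l<i}u_l$, $Hd:=(\mathbf 1^{\mathsf T}d_j)_j$ and

$$
(\|\cdot\|_1)_B(u):=\|u\|_1-\min_v\Big[\|v\|_1+\tfrac12\|B(u-v)\|^2\Big].
$$

Assume that, for all $\beta\in\mathbb R$ and all $d$,

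$$
\mu_1\|B^{\langle1\rangle}D^-\mathfrak s(d)\|^2+\mu_2\|B^{\langle2\rangle}d\|^2\le\|\beta\mathbf 1+D^-\mathfrak s(d)\|^2.\tag{2.2}
$$

Choose a minimizer $(\hat\beta,\hat d)$ of (1.1) measurably, and set $\hat z:=D^-\mathfrak s(\hat d)$ and $\hat x:=\hat\beta\mathbf 1+\hat z$.

Our $B^{\langle i\rangle}$ are the right blocks of the GME matrices of [1]; see [1, Remark 4.2(a)]. Condition (2.2) is the overall convexity condition of [1, Proposition 2.1] restricted to constant baselines. It therefore holds for every design satisfying that condition.

**Example 2.1** (Special cases). Take zero GME matrices and $\mathcal I=\{0\}$.

(a) The choice $\mu_1=0$ gives the latent fused lasso. For $L=2$ this is soft thresholding on $\Omega$ at level $2\mu_2$.

(b) The choice $L=N-1$ gives the fused lasso on $\Omega$ with zero boundary values.

### 2.3 Interval norms

Let $\phi(m)\in(0,\infty]$ be a cost for intervals of length $m$, with $\phi(1)<\infty$. The associated atomic norm [13] and its linear programming dual are

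$$
T_\phi(x):=\min\Big\{\sum_I|c_I|\phi(|I|):x=\sum_Ic_I\mathbf 1_I\Big\}=\max_{p\in C_\phi}\langle p,x\rangle,
$$

where $C_\phi:=\{p:|p(I)|\le\phi(|I|)\text{ for all }I\}$. The maximizers form $\partial T_\phi(x)$, and $p^\circ(x)$ denotes the one of least Euclidean norm. By complementary slackness, every optimal decomposition and every $p\in\partial T_\phi(x)$ satisfy

$$
c_I\ne0\ \Longrightarrow\ p(I)=\operatorname{sign}(c_I)\,\phi(|I|).\tag{2.3}
$$

**Proposition 2.1** (Oymak and Hassibi [14]). For every $x$,

$$
\sup_{a>0}\mathbb E\|\operatorname{Prox}_{T_\phi}(ax+\varepsilon)-ax\|^2=\mathbb E\operatorname{dist}^2(\varepsilon,\partial T_\phi(x))\ \ge\ \|p^\circ(x)\|^2 .
$$

The equality is the formula of [14] for the worst normalized error over noise levels $1/a$. The inequality is Jensen's; see [15] for related large-signal lower bounds.

**Lemma 2.1** (Insufficient regularization). Let $1\le m\le W$. If a random vector $p$ satisfies $|p(I)|\le\tau\sqrt m$ for all intervals $I\subset\Omega$ of length $m$, then $\mathbb E\|(p-\varepsilon)_\Omega\|^2\gtrsim W\log N$.

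**(Proof)** There are $\gtrsim N/W$ disjoint such intervals. By Cauchy–Schwarz and (2.1), each contributes at least $\mathbb E(|g|-\tau)_+^2\gtrsim N^{-\eta}$. Finally, $N^{1-\eta}/W\ge WN^\eta$. ∎

Since $\varepsilon-\operatorname{Prox}_{T_\phi}(\varepsilon)\in C_\phi$, taking $x^\star=0$ shows that the estimator $\operatorname{Prox}_{T_\phi}(y)$ satisfies

$$
\rho\gtrsim W\log N\quad\text{unless}\quad\phi(m)>\tau\sqrt m\ \text{ for all } m=1,\dots,W.\tag{2.4}
$$

## 3. Worst-case risk of the enhanced latent fused lasso

We first eliminate the latent variable. Put $K:=L-1$, $\gamma:=2\mu_2$ and

$$
\mathcal C:=\{p\in\mathbb R^\Omega:|p(J)|\le\gamma\text{ for all intervals with }|J|\le K\}.
$$

**Lemma 3.1** (Optimality condition). In Problem 2.1, let $x^\star=a\mathbf 1_I\in\mathcal P_W$ with $a\ge0$, and put $h:=\hat x-x^\star$. Then $|\hat\beta|\le\|h\|$. Moreover, there is $p=p^{(1)}+p^{(2)}\in\mathbb R^\Omega$, with $p^{(1)}\in\mu_1\partial\|\cdot\|_1(\hat z_\Omega)$ and $p^{(2)}$ maximizing $\langle\cdot,\hat z_\Omega\rangle$ over $\mathcal C$, such that

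$$
\|p-\varepsilon_\Omega\|\le2\|h\|+\|x^\star\|,\tag{3.1}
$$

$$
\|p-\varepsilon_\Omega\|\le2\|h\|+\sqrt{2\gamma a}\qquad\text{if }\mu_1=0.\tag{3.2}
$$

**(Proof)** If $Hd=0$, then $z=D^-\mathfrak s(d)$ vanishes outside $\Omega$. Hence $\hat\beta=\hat x_1=h_1$.

A zero-sum window $d_j$ is a combination of differences $e_l-e_{l'}$ of unit vectors, with absolute coefficients summing to $\|d_j\|_1/2$. The operator $D^-\mathfrak s$ maps these differences to the signed indicators of the intervals in $\Omega$ of length at most $K$. Thus the least value of $\mu_2\|d\|_1$ over feasible representations of $z$ is $\max_{p\in\mathcal C}\langle p,z_\Omega\rangle$.

The map $(\beta,d)\mapsto x=\beta\mathbf 1+D^-\mathfrak s(d)$, without constraints, is onto $\mathbb R^N$. By (2.2), the linear maps

$$
\Gamma_1x:=\sqrt{\mu_1}B^{\langle1\rangle}D^-\mathfrak s(d),\qquad\Gamma_2x:=\sqrt{\mu_2}B^{\langle2\rangle}d
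$$

are well defined, and $\|\Gamma_1x\|^2+\|\Gamma_2x\|^2\le\|x\|^2$. The terms subtracted in (1.1) add up to

$$
E(x):=\sum_{i=1}^2\min_v\Big[\mu_i\|v\|_1+\tfrac12\|\Gamma_ix-\sqrt{\mu_i}B^{\langle i\rangle}v\|^2\Big].
$$

Each summand is a Moreau envelope evaluated at $\Gamma_ix$, so $\nabla E$ is 1-Lipschitz. Since $E\ge0=E(0)$, we have $\|\nabla E(x)\|\le\|x\|$ and $\|\nabla E(x)\|^2\le2E(x)$.

Fermat's rule in $z$ shows that $p:=(y-\hat x+\nabla E(\hat x))_\Omega$ has the stated decomposition. It satisfies $\|p-\varepsilon_\Omega\|\le2\|h\|+\|\nabla E(x^\star)\|$, which gives (3.1).

The inner variable $v$ need not satisfy $Hv=0$. We may therefore choose $v$ with two nonzero entries $\pm a$ and $D^-\mathfrak s(v)=x^\star$. If $\mu_1=0$, this gives $E(x^\star)\le\gamma a$, and (3.2) follows. ∎

**Theorem 3.1.** Take infima over all $(L,\mathcal I,\mu_1,\mu_2,B^{\langle1\rangle},B^{\langle2\rangle})$ allowed in Problem 2.1.

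(a) Under the restriction $\mu_1=0$, $\ \inf\rho\asymp W\log N$.

(b) Without this restriction, $\ \inf\rho\asymp\sqrt W\log N$.

These orders are attained by soft thresholding and by the convex fused lasso, respectively.

**(Proof)** By Proposition 2.1 and (2.1), soft thresholding at $\sqrt{2\log N}$ has risk at most $W(1+2\log N)+1$. The upper bound in (b) is Theorem 4.2(a) below, with $r=s=1$, applied on $\Omega$.

For the lower bounds, assume $\rho<\infty$. Estimating the height of a known pulse already gives $\rho\ge1$, so we may assume that $N$, and hence $\tau$, is large. Put $R:=2\sqrt\rho$. For every $x^\star\in\mathcal P_W$, the event $\|h\|\le R$ has probability at least $3/4$.

We use four test signals. Playing the error at zero against the bias at a narrow pulse follows the approach of [9].

*Step 1 (Zero signal).* On intervals of length $m$ we have $|p(I)|\le\mu_1m+\gamma\lceil m/K\rceil$. By (3.1) and Lemma 2.1, both lower bounds hold unless

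$$
\mu_1m+\gamma\lceil m/K\rceil>\tau\sqrt m\qquad(m=1,\dots,W).\tag{3.3}
$$

Assume (3.3) from now on.

*Step 2 (Spike).* Take $x^\star=10R\,e_t$ with $t\in\Omega$. Fix an outcome with $\|h\|\le R$ and $|\varepsilon_t|\le2$. Then $\hat z_t\ge8R$, and $|\hat z_i|\le2R$ for $i\ne t$.

We construct a competitor $p'\in\mathcal C$ with $p'_t=\gamma$. Let

$$
P_j:=p^{(2)}_{t+1}+\dots+p^{(2)}_{t+j},\qquad \bar P_j:=\max_{0\le i\le\min(j,K-1)}P_i ,
$$

with $P_0=0$. To the right of $t$, let $p'$ have partial sums $P'_j:=P_j-\bar P_j$. This changes $p^{(2)}$ by at most $\gamma$ in $\ell_1$ norm.

Let $0<j-i\le K$. Clearly $P'_j-P'_i\le\gamma$, and $P'_j-P'_i\ge-\gamma$ if $\bar P_j=\bar P_i$. Otherwise $\bar P_j=P_l$ for some $i<l\le\min(j,K-1)$, and

$$
P'_j-P'_i=(P_j-P_l)+(\bar P_i-P_i)\ge-\gamma.
$$

Also $P'_j\in[-\gamma,0]$ for $j\le K-1$. Make the mirror-image change to the left of $t$. Intervals through $t$ of length at most $K$ then have sums in $[-\gamma,\gamma]$, so $p'\in\mathcal C$.

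Optimality of $p^{(2)}$ gives $8R(\gamma-p^{(2)}_t)\le2\gamma\cdot2R$. Hence $p_t\ge\mu_1+\gamma/2$, whereas (3.1) gives $p_t\le2+12R$. Together with (3.3) for $m=1$, this yields

$$
R\gtrsim\mu_1+\gamma>\tau.\tag{3.4}
$$

*Step 3 (Wide pulse; proof of (b)).* Put $\nu:=\mu_1+\gamma/K$. It suffices to show

$$
\nu\sqrt W\lesssim R.\tag{3.5}
$$

Indeed, (3.3) with $m=\lceil\sqrt W\rceil$ then gives $\tau W^{1/4}\le\gamma+\nu m\lesssim R$.

Take disjoint intervals $I,I'\subset\Omega$ of length $W$, and let $x^\star=a\mathbf 1_I$ with $a=40R/\sqrt W$. With probability at least $1/2$, we have $\|h\|\le R$ and $|\varepsilon(I)|,|\varepsilon(I')|\le3\sqrt W$. Work on this event, where $\|p-\varepsilon_\Omega\|\le42R$.

Call $i$ *exceptional* if $|h_i|\ge a/2$. There are at most $W/400$ such indices. If $\hat\beta\le a/2$, then $\hat z>0$ at all other indices of $I$. If $\hat\beta>a/2$, then $\hat z<0$ at all other indices of $I'$. We treat the first case; the second is identical with $I'$ and reversed signs.

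If $\mu_1K>4\gamma$, then

$$
(3+42R)\sqrt W\ge p(I)\ge\tfrac12\mu_1W-\gamma(W/K+1)\ge\tfrac14\mu_1W-\gamma,
$$

and (3.5) follows from (3.4). So assume $\mu_1K\le4\gamma$, which gives $\nu\le5\gamma/K$. If $K>W/3$, then (3.5) again follows from (3.4).

It remains to treat $K\le W/3$. Here (3.3) gives $5\gamma>\tau\sqrt K$. Fix $n:=\lfloor W/(3K)\rfloor\ge W/(6K)$ disjoint blocks of length $3K$ in each of $I$ and $I'$. Call a block *quiet* if $|\varepsilon(J)|\le\gamma/4$ for all its subintervals $J$. By Kolmogorov's inequality, a block fails to be quiet with probability at most $192K/\gamma^2\le4800/\tau^2$. We can therefore fix an outcome in our event for which at most $n/4$ blocks are not quiet. At most $W/(50K)<n/4$ blocks contain more than $K/8$ exceptional indices.

At least $n/2$ blocks of $I$ remain. In each, the middle third contains an index $i$ with $\hat z_i>0$. An optimal decomposition of $\hat z$ contains an interval $J\ni i$ with positive coefficient and $|J|\le K$. This interval lies in the block, and (2.3) gives

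$$
p(J)\ge\gamma-\mu_1K/8\ge\gamma/2.
$$

The block thus contributes at least $\gamma^2/(16K)$ to $\|p-\varepsilon_\Omega\|^2$. Summing gives $R^2\gtrsim W\gamma^2/K^2$, which proves (3.5).

*Step 4 (Comb; proof of (a)).* Let $\mu_1=0$. If $K\ge W$, then (3.3) gives $\gamma>\tau\sqrt W$, and (3.4) finishes the proof. Otherwise $\gamma>\tau\sqrt K$. Put $n:=\lceil W/K\rceil$. We show $R>10^{-4}\gamma\sqrt n$, which implies $\rho\gtrsim\tau^2W$.

Suppose not. Take an interval $I$ of length $(n-1)K+1\le W$ whose extension $I^+$ by $K$ indices on each side lies in $\Omega$. Call the $n$ points $\min I+jK$, $0\le j<n$, *teeth*. Let $x^\star=a\mathbf 1_I$ with $a=\gamma n/100$. Fix an outcome with $\|h\|\le R$ and $\|\varepsilon_{I^+}\|\le2\sqrt{3nK}\le\gamma\sqrt n/100$. By (3.2),

$$
\|p_{I^+}\|\le\gamma\sqrt n/100+2R+\sqrt{2\gamma a}<\gamma\sqrt n/4.\tag{3.6}
$$

Let $p'$ equal $\gamma$ on the teeth, zero on the rest of $I^+$, and $p$ outside $I^+$. An interval of length at most $K$ either misses $I$, or lies in $I^+$ and contains at most one tooth. Hence $p'\in\mathcal C$. With $\Delta:=\gamma n-p(I)\ge0$, optimality of $p$ gives

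$$
0\ge\langle p'-p,\hat z_\Omega\rangle=(a-\hat\beta)\Delta+\hat\beta\,p(I^+\setminus I)+\langle p'-p,h_\Omega\rangle .
$$

Therefore $(a-R)\Delta\le2\gamma R+\frac54\gamma\sqrt n\,R$, and so $\Delta\le\gamma/2$.

Removing any tooth $t$ from $I$ leaves a union of $n-1$ intervals of length $K$. Thus $p_t\ge p(I)-(n-1)\gamma\ge\gamma/2$ at all $n$ teeth. This contradicts (3.6). ∎

**Remark 3.1** (Scope). Theorem 3.1 does not conflict with the improvements observed in [1], where the weights are tuned for one target. It says that no single tuning improves the order of the risk uniformly over heights, positions and widths.

## 4. Application to a multicomponent extension

### 4.1 Several window lengths

An obvious remedy is to add latent fused lasso components with different lengths. Let $q\ge2$ and $n\ge1$ be integers, and let $W=q^{2n}$. For $j=0,\dots,n$, let component $j$ charge $\gamma q^j$ for an interval of length at most $q^{2j}$. These weights are proportional to the standard deviation of a noise sum over $q^{2j}$ samples. The resulting penalty is $T_\phi$ with

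$$
\phi(m)=\min\{\gamma q^j:q^{2j}\ge m,\ 0\le j\le n\},\qquad\min\emptyset:=\infty.\tag{4.1}
$$

**Proposition 4.1** (Bias on a Cantor-type set). For (4.1) and every $\gamma>0$, the estimator $\operatorname{Prox}_{T_\phi}(y)$ has $\rho\gtrsim\sqrt W\log N$.

**(Proof)** A *tile* of level $j$ has length $q^{2j}$ and cost $\gamma q^j$. Let $f(t)$ be the least cost of a collection of tiles of total length at least $t$. Then $f$ is nondecreasing and subadditive, $f(0)=0$, and $f\le\phi$. The increments of $t\mapsto f((t-\min I+1)_+)$ therefore lie in $C_\phi$, so $T_\phi(\mathbf 1_I)\ge f(|I|)$.

Take $|I|=(q-1)\sum_{j<n}q^{2j}\le W$. Merging $q$ tiles of one level into one tile of the next keeps the cost and increases the length. A collection of cost $\gamma c$ with $c<q^n$ therefore has length at most $\sum_jc_jq^{2j}$, where the $c_j$ are the base-$q$ digits of $c$. Hence $f(|I|)=\gamma(q^n-1)$.

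It follows that tiling $I$ with $q-1$ tiles of each level $j<n$, in any order, is optimal. By (2.3), every subgradient equals $\gamma$ wherever a unit tile can be placed. These positions have offsets $\sum_{j<n}c_jq^{2j}$, with $0\le c_0\le q-2$ and $0\le c_j\le q-1$. There are $(q-1)q^{n-1}\ge\sqrt W/2$ of them. Proposition 2.1 gives $\rho\ge\gamma^2\sqrt W/2$, and by (2.4) we may assume $\gamma>\tau$. ∎

For $q=2$, the cost (4.1) is within a factor $2$ of $\gamma\sqrt m$ for all $m\le W$. The next theorem shows that a concave cost of this size behaves very differently.

### 4.2 A risk bound for concave interval costs

**Theorem 4.1.** Let $\theta\ge0$ and $\lambda:=144+14\theta$. Let $\phi:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\phi(t)\ge\lambda\sqrt t$ on $[0,N]$. Let $x\in\mathbb R^N$ be constant on consecutive pieces of lengths $n_1,\dots,n_k$. Then $p^\circ=p^\circ(x)$ equals a constant $\pi_j$ on piece $j$, with $|\pi_j|\le\phi(n_j)/n_j$. Moreover, for an absolute constant $C$,

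$$
\|p^\circ\|^2\le\mathbb E\operatorname{dist}^2(\varepsilon,\partial T_\phi(x))\le C\Big(\|p^\circ\|^2+\sum_{j=1}^k\log(en_j)\Big)+Ne^{-\theta^2/2}.
$$

The proof clips the coefficients of the noise in a signal-adapted Haar basis, as Genzel, März and Seidel [12] did for total variation. The additional difficulty is that $C_\phi$ couples all pairs of endpoints. Step 3 handles this by quantifying a familiar property of transport with strictly concave cost: no point both sends and receives mass [17].

**(Proof)** Identify a vector with its primitive on $[0,N]$, the piecewise linear function through its partial sums. Let $S\ni0,N$ be the set of endpoints of the pieces. The inner product with $x$ depends only on the values of the primitive on $S$.

*Step 1 (Averaging).* Let $p\in C_\phi$, and let $U$ interpolate its primitive linearly between the points of $S$. The function $|U(b)-U(a)|-\phi(b-a)$ is convex on the part $\{a\le b\}$ of each product of two pieces. It is nonpositive at the vertices, hence everywhere. So averaging over pieces maps $\partial T_\phi(x)$ into itself, which proves the first assertion. It also shows that the primitive $U^\circ$ of $p^\circ$ has nonnegative slack

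$$
\sigma(a,b):=\phi(|b-a|)-U^\circ(b)+U^\circ(a)\ge0\qquad(a,b\in[0,N]).
$$

*Step 2 (A Whitney-type partition).* On piece $j$ put

$$
\ell_j:=\lambda^2/(12\pi_j^2)\in(0,\infty],\qquad\delta(t):=\min\{\operatorname{dist}(t,S),\ell_j\}.
$$

The function $\delta$ is 1-Lipschitz, and concave on each piece. Call a dyadic interval $Q\subset[0,N]$ of length at least $1$ *allowed* if $|Q|=1$ or $|Q|\le\min_Q\delta$. The maximal allowed intervals are *blocks*, and their endpoints are *knots*. The blocks tile $[0,N]$, and every point of $S$ is a knot.

The parent of a block $Q$ contains a point where $\delta<2|Q|$; if it leaves $[0,N]$, take the point $N$. Thus $\delta<4|Q|$ on $Q$. The number $M$ of blocks therefore satisfies

$$
M\le\int_0^N\min\Big\{1,\frac4{\delta(t)}\Big\}dt\le\sum_j\Big(\frac{4n_j}{\ell_j}+8\log(en_j)\Big)\le\|p^\circ\|^2+8\sum_j\log(en_j).\tag{4.2}
$$

*Step 3 (Every knot has slack in one direction).* Let $t$ be a knot in piece $j$ with $\delta=\delta(t)>0$. Define $\operatorname{in}(t):=\min_a\sigma(a,t)$ and $\operatorname{out}(t):=\min_b\sigma(t,b)$, over points of $[0,N]$ at distance at least $\delta$ from $t$. We claim

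$$
\operatorname{in}(t)+\operatorname{out}(t)\ge\lambda\sqrt\delta/3.\tag{4.3}
$$

Take minimizers $a,b$, and let $\Sigma$ be the left side. Let $u\le u'$ be their distances from $t$, and let $\kappa$ be the right derivative of $\phi$ at $u$. Since $U^\circ(b)-U^\circ(a)\le\phi(u+u')$, concavity gives

$$
\Sigma\ge\phi(u)+\phi(u')-\phi(u+u')\ge\phi(u)-\kappa u\ge\phi(\delta)-\kappa\delta .
$$

Now move $t$ by $\delta$ towards the nearer of $a,b$. In the corresponding slack, the cost drops by at least $\kappa\delta$ and $U^\circ$ changes by at most $|\pi_j|\delta$. The slack stays nonnegative, so $\Sigma\ge\kappa\delta-|\pi_j|\delta$. Adding the two bounds gives

$$
2\Sigma\ge\phi(\delta)-|\pi_j|\delta\ge(1-12^{-1/2})\lambda\sqrt\delta,
$$

which proves (4.3).

*Step 4 (Making room for the noise).* At knots put $\omega:=\sqrt\delta$. Put $V:=6\omega$ where $\operatorname{in}\ge\operatorname{out}$, $V:=-6\omega$ where $\operatorname{in}<\operatorname{out}$, and $V:=0$ on $S$. Interpolate $\omega$ and $V$ linearly on blocks.

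Let $a,b$ be knots with $|a-b|\ge\max\{\delta(a),\delta(b)\}$. The number $V(b)+6\omega(b)$ is either $0$ or $12\omega(b)$. If it is positive, (4.3) gives $\sigma(a,b)\ge\operatorname{in}(b)\ge24\omega(b)$. So it is at most $\sigma(a,b)/2$. The same holds for $-V(a)+6\omega(a)$, using $\operatorname{out}(a)$. Hence

$$
V(b)-V(a)+6\omega(a)+6\omega(b)\le\sigma(a,b).\tag{4.4}
$$

Call distinct integers $a,b$ *near* if they lie in a common closed piece $j$ and $|a-b|\le3\ell_j$, and *far* otherwise. We extend (4.4) to all far pairs. Let $Q(a)$ be $\{a\}$ if $a$ is a knot, and otherwise the block containing $a$. For a far pair, either a point of $S$ separates $Q(a)$ from $Q(b)$, or they lie in one piece $j$ at distance more than $\ell_j$. In both cases (4.4) holds at the corners of $Q(a)\times Q(b)$. On this rectangle its left side is affine and its right side is concave, so it holds throughout.

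We need two more bounds on $V$. Concavity of $\sqrt\delta$ on each piece gives $|V|\le6\sqrt\delta$, so the slope of $V$ on a block $Q$ is at most $24/\sqrt{|Q|}$ in absolute value. The increment vector $v$ of $V$ thus satisfies $\|v\|^2\le576M$. Also, with $m=|a-b|$,

$$
|V(b)-V(a)|\le48\sqrt m.\tag{4.5}
$$

If $\delta(a)\le2m$, this follows from $|V|\le6\sqrt\delta$. Otherwise $\delta>m$ between $a$ and $b$, all blocks there are longer than $m/4$, and the slope bound applies.

*Step 5 (Inserting the noise).* For each dyadic $J$ with $|J|\ge2$ inside a block $Q$, let $\psi_J$ be the unit Haar vector on $J$, and put $l_J:=\log_2(|Q|/|J|)$. These vectors and the $M$ normalized block indicators form an orthonormal basis. Clip $\langle\varepsilon,\psi_J\rangle$ at level $\min\{\theta,l_J+1\}$ to obtain $c_J$. Let $w:=\sum_Jc_J\psi_J$, with primitive $G$.

The primitive of $\psi_J$ is a tent of height $\sqrt{|J|}/2$ and slope $\pm|J|^{-1/2}$. Thus $G$ vanishes at knots and on unit blocks. On any other block $Q$,

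$$
|G|\le\tfrac12\sqrt{|Q|}\sum_{l\ge0}(l+1)2^{-l/2}\le6\sqrt{|Q|}\le6\omega .
$$

Summing over tent lengths, as in [18], gives

$$
|G(b)-G(a)|\le\theta\sum_{l\ge1}\min\{2^{l/2},m2^{-l/2}\}\le7\theta\sqrt m .
$$

Put $U:=U^\circ+V+G$. For far pairs, (4.4) gives $U(b)-U(a)\le\phi(m)$. For near pairs, $|\pi_j|m\le\lambda\sqrt m/2$, so (4.5) gives

$$
|U(b)-U(a)|\le(\lambda/2+48+7\theta)\sqrt m\le\phi(m).
$$

Since $U=U^\circ$ on $S$, we conclude that $p^\circ+v+w\in\partial T_\phi(x)$. Finally, $\varepsilon-w$ has mean zero, and (2.1) gives

$$
\mathbb E\|\varepsilon-w\|^2\le M+M\sum_{l\ge0}2^le^{-(l+1)^2/2}+Ne^{-\theta^2/2}\le2M+Ne^{-\theta^2/2}.
$$

The expected squared distance is therefore at most $\|p^\circ+v\|^2+2M+Ne^{-\theta^2/2}$. Now apply (4.2). The lower bound is part of Proposition 2.1. ∎

### 4.3 Multicomponent fused lasso

Concave costs can be realized by an infimal convolution of penalties, a construction familiar from [19].

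**Problem 4.1** ($r$-component fused lasso). Let $\alpha_j,\nu_j\ge0$ with $\alpha_j+\nu_j>0$, and let $\bar Du$ be the first difference of $(0,u,0)$. Estimate $x^\star$ by $\hat x:=\hat u_1+\dots+\hat u_r$, where

$$
(\hat u_j)_{j=1}^r\in\operatorname*{argmin}_{u_1,\dots,u_r\in\mathbb R^N}\ \frac12\Big\|y-\sum_{j=1}^ru_j\Big\|^2+\sum_{j=1}^r\Big(\nu_j\|u_j\|_1+\frac{\alpha_j}2\|\bar Du_j\|_1\Big).
$$

**Remark 4.1** (Relation to existing models). Problem 4.1 is a convex instance of the LiGME model [5] with $rN$ variables, and $r=1$ gives the fused lasso. Decomposing $u_j$ into the connected components of its level sets shows that its penalty is the interval norm with cost $\alpha_j+\nu_jm$. Hence

$$
\hat x=\operatorname{Prox}_{T_\phi}(y),\qquad\phi(t)=\min_{1\le j\le r}(\alpha_j+\nu_jt).
$$

**Theorem 4.2.**

(a) Let $1\le s,W\le N$ be arbitrary integers. Put $\lambda:=144+14\sqrt{2\log(eN/s)}$ and

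$$
m_j:=W^{(2j-1)/(2r)},\qquad\alpha_j:=\frac{\lambda\sqrt{m_j}}2,\qquad\nu_j:=\frac\lambda{2\sqrt{m_j}}.
$$

If $x^\star$ is any sum of $s$ pulses of width at most $W$, then, for an absolute constant $C$,

$$
\mathbb E\|\hat x-x^\star\|^2\le C\,s\,W^{1/(2r)}\log(eN/s).
$$

(b) For $W\le N^{1/2-\eta}$, uniformly in $r\ge1$,

$$
\inf_{(\alpha_j,\nu_j)_{j=1}^r}\rho\ \asymp\ W^{1/(2r)}\log N .
$$

**(Proof)** (a) For $t>0$,

$$
\alpha_j+\nu_jt=\tfrac12\lambda\sqrt t\,\Big(\sqrt{m_j/t}+\sqrt{t/m_j}\Big)\ge\lambda\sqrt t .
$$

Every $t\in[1,W]$ is within a factor $W^{1/(2r)}$ of some $m_j$. Hence $\phi(t)^2/t\le\lambda^2W^{1/(2r)}$ on $[1,W]$. For $t\ge W$ the last line is the smallest, and $\alpha_r\le\nu_rW$. Therefore

$$
\phi(t)+\phi(t')\le\phi(t+t'+W)\qquad(t,t'\ge0).\tag{4.6}
$$

The pulse endpoints divide $x^\star$ into $k\le2s+1$ pieces, and $x^\star$ vanishes on those longer than $W$. Setting a vector of $C_\phi$ to zero on these long pieces keeps it in $C_\phi$. Indeed, what remains of any interval consists of subintervals separated by at least $W$ indices, and (4.6) applies repeatedly. By minimality, $p^\circ(x^\star)$ vanishes on the long pieces. Thus $\|p^\circ\|^2\le3s\lambda^2W^{1/(2r)}$.

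Also $\sum_j\log(en_j)\le k\log(eN/k)\le3s\log(eN/s)$. Apply Proposition 2.1 and Theorem 4.1 with $\theta^2=2\log(eN/s)$.

(b) The upper bound is (a) with $s=1$. For the lower bound, fix any weights and let $|I|=m\le W$. Since $\phi$ is nondecreasing and $\phi(t)/t$ is nonincreasing, $\phi(m)\mathbf 1_I/m\in C_\phi$. So $T_\phi(\mathbf 1_I)=\phi(m)$, and Proposition 2.1 gives $\phi(m)\le\sqrt{\rho m}$. By (2.4), we may also assume $\phi(m)>\tau\sqrt m$ for all integers $1\le m\le W$.

Consider the $r+1$ widths $\lfloor W^{i/r}\rfloor$, $i=0,\dots,r$. At two of them, say $m'\le m''$, the minimum defining $\phi$ is attained by the same line $\alpha+\nu t$. Then

$$
m''/m'\ge W^{1/r}/2,\qquad\alpha\le\sqrt{\rho m'},\qquad\nu\le\sqrt{\rho/m''}.
$$

At $m=\lceil\sqrt{m'm''}\rceil\le W$ we obtain

$$
\tau<\alpha/\sqrt m+\nu\sqrt m\le(1+\sqrt2)\sqrt\rho\,(m'/m'')^{1/4}.
$$

Hence $\rho\gtrsim\tau^2W^{1/(2r)}$. ∎

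**Remark 4.2** (Number of components). Even for pulses of width one, no estimator has worst-case risk below order $\log N$ [16]. By Theorem 4.2(b), order $\log W$ components are necessary and sufficient for Problem 4.1 to reach this level as $W\to\infty$. Two components already give $W^{1/4}\log N$, which is below the order of every tuning of Problem 2.1.

## 5. Conclusion

For pulses of unknown width, the latent fused lasso has the worst-case order of soft thresholding, and the bivariate model has that of the ordinary fused lasso. No window length and no GME matrices satisfying (2.2) change these orders. Summing $r$ fused lasso components reduces the loss over the minimax risk to order exactly $W^{1/(2r)}$. We have not optimized constants. Data-driven tuning, relaxed constraints on $Hd$, and arbitrary collections of window lengths and weights remain open.
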